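\documentclass[a4paper]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[dvipsnames]{xcolor}
\usepackage{booktabs}
\newcommand{\red}[1]{\textcolor{Mahogany}{#1}}
\newcommand{\blue}[1]{\textcolor{MidnightBlue}{#1}}
\newcommand{\lra}{\longrightarrow}
\newcommand{\tup}[1]{\langle#1\rangle}
\newcommand{\Pre}{\mathrm{Pre}}
\newcommand{\Mv}{\mathit{Mv}}
\newcommand{\Bad}{\mathit{Bad}}
\newcommand{\Sscr}{\mathcal{S}}
\newcommand{\Cscr}{\mathcal{C}}
\newcommand{\Pscr}{\mathcal{P}}
\newcommand{\Wscr}{\mathcal{W}}
\newcommand{\Zscr}{\mathcal{Z}}

\title{Timed Multiset Rewriting and the Number of Drones Needed for Survivability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
A fleet of drones that must keep recent pictures of some locations, forever and whatever the wind does, is the standard example of a Time-Sensitive Distributed System. The known verification procedures for this example take the number of drones as given. This paper asks whether \emph{some} number of drones can be programmed so that the system satisfies survivability. We consider identical finite-state drones with a common initial state and a given battery capacity, which are centrally coordinated and never obstruct each other. The environment interferes through \emph{gusts}, which hit each drone separately, and through \emph{weather}, which is common to all drones. With gusts only, as in the scenario of Kanovich et al., we prove that the problem is PSPACE-complete when the states of one drone are listed explicitly. The least sufficient fleet is therefore computable. The proof characterizes the hopeless instances by finite certificates that defeat fleets of every size. With weather only, the problem amounts to population control, which is known to be decidable. With both gusts and weather we prove that it is undecidable, already for one location, so that no computable function bounds the number of drones needed. Finally, decidability returns if each drone observes only the weather and its own state.
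\end{abstract}

\section{Introduction}

Autonomous drones are increasingly given tasks that never end, such as watching over fields or railway lines. A single drone is unreliable: it has to recharge, and the wind may push it off its course. The usual remedy is redundancy. Before any program is written, a designer has to decide how many drones to buy, and should know whether buying more can help at all.

Our running example is the surveillance scenario of Kanovich, Ban Kirigin, Nigam, Scedrov and Talcott~\cite{kanovich16}. Drones with limited batteries fly over a grid, and every point of interest must be photographed at least once in any $M$ consecutive steps. Those authors specify such scenarios as \emph{progressive timed systems} (PTS), a class of timed multiset rewriting systems. They call a system \emph{survivable} when its goals hold forever under all interference from the environment, and they prove that this property is PSPACE-complete for facts of bounded size. The intended use of their experiments is to help in choosing the size of the fleet and of the batteries. For this they check fleets of one, two and three drones in turn.

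Trying larger and larger fleets succeeds when a sufficient fleet exists, but it can never show that none exists. Nor does it help to assume infinitely many drones. An infinite fleet can sacrifice a drone for every picture, whereas a finite fleet has to get its drones back. The wind may hold on to a drone for as long as it likes, and it may treat two drones in the same state differently. The question is thus one about an infinite family of games of infinite duration. We call it the \emph{fleet problem}.

The closest known result is the solution of the population control problem by Bertrand, Dewaskar, Genest, Gimbert and Godbole~\cite{bertrand19}. It covers an environment that makes one choice per step and applies it to all agents. We call such interference \emph{weather}. The wind rules of~\cite{kanovich16} are of another kind, since they may or may not fire for each drone separately. We call such interference \emph{gusts}.

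This paper makes three contributions. They concern identical finite-state drones with a common initial state which do not obstruct each other. The states of one drone, including its battery levels, are listed in the input.
\begin{enumerate}
\item We formulate the fleet problem in terms of PTS (Sections~\ref{sec:drones} and~\ref{sec:problems}) and prove that, with gusts only, it is PSPACE-complete (Section~\ref{sec:pspace}). Hence the least number of centrally coordinated drones needed in the running example, or the fact that no number suffices, can be computed. The main step is an exact characterization of the instances in which the wind defeats every finite fleet (Theorem~\ref{th:char}).

\item We prove that with both gusts and weather the fleet problem is undecidable (Section~\ref{sec:undec}). This holds although drones never act on each other, an additional drone is never harmful, and the only goal is to photograph a single point.

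\item We show that the undecidability needs all of its three ingredients: gusts, weather and communication. Without weather the first result applies. Without gusts, or without communication, the problem reduces to the one solved in~\cite{bertrand19} (Section~\ref{sec:weather}).
\end{enumerate}
Table~\ref{tab:results} collects the results. Section~\ref{sec:related} discusses related and future work, and the appendices contain the proofs.

\begin{table}[t]
\centering
\begin{tabular}{c@{\quad}c@{\quad}c@{\quad}l@{\quad}l}
\toprule
Gusts & Weather & Communication & Complexity & \\
\midrule
yes & no & yes & PSPACE-complete & Theorem~\ref{th:pspace}\\
yes & yes & yes & undecidable & Theorem~\ref{th:undec}\\
no & yes & yes & EXPTIME-complete & \cite{bertrand19}, Proposition~\ref{prop:weather}\\
yes & yes & no & in 2EXPTIME & Theorem~\ref{th:silent}\\
\bottomrule
\end{tabular}
\medskip
\caption{Deciding whether some finite fleet suffices. In the last two rows $M$ is written in unary.}
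\label{tab:results}
\end{table}

\section{Timed Multiset Rewriting Systems}
\label{sec:msr}

We recall what we need from~\cite{kanovich16}. A \emph{timestamped fact} $F@t$ consists of a first-order fact $F$ and a number $t\in\mathbb{N}$. A \emph{configuration} is a finite multiset of ground timestamped facts, exactly one of which has the form $Time@t$. The rule $Time@T\lra Time@(T+1)$ is called \emph{Tick}. All other rules are \emph{instantaneous}:
\[
\begin{array}{l}
Time@T,\Wscr,\red{F_1@T_1},\ldots,\red{F_n@T_n}\mid\Cscr\lra\\
\qquad\qquad Time@T,\Wscr,\blue{F'_1@(T+D_1)},\ldots,\blue{F'_{n'}@(T+D_{n'})}.
\end{array}
\]
Such a rule reads the facts in $\Wscr$, consumes the red facts and creates the blue ones. Its guard $\Cscr$ compares differences of timestamps with constants. A set of rules is a \emph{PTS} if in each instantaneous rule $n=n'$, some $D_i$ is positive, and the guard includes $T\geq T_i$ for all $i$. We leave these last constraints implicit.

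A \emph{trace} is a sequence of configurations, each obtained from the previous one by a rule. It uses the \emph{lazy time sampling} if Tick is applied only when no instantaneous rule is applicable. A \emph{critical configuration specification} is a finite set of pairs $\tup{\Sscr,\Cscr}$. A configuration is \emph{critical} if, for one of these pairs, it contains an instance of $\Sscr$ that satisfies $\Cscr$. A trace without critical configurations is \emph{compliant}.

\begin{definition}
Fix an initial configuration and a critical configuration specification. A PTS satisfies \emph{survivability} if it has an infinite trace that uses the lazy time sampling, and all such traces are compliant.
\end{definition}

In a PTS, time tends to infinity along every infinite trace~\cite{kanovich16}. Every finite lazy trace can be extended, so survivability says exactly that no lazy trace reaches a critical configuration.

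\section{Programming Fleets of Drones using PTS}
\label{sec:drones}

Since the number of drones is unknown, the input describes only one drone, the environment and the goal.

\begin{definition}
A \emph{scenario} consists of the following finite data.
\begin{itemize}
\item A set $W$ of \emph{weather states}, an initial state $w_0\in W$, and for each $w\in W$ a non-empty set $E(w)\subseteq W$ of successors.
\item A set $Q$ of \emph{drone states}, an initial state $q_0\in Q$, and a set $\Bad\subseteq Q$.
\item For all $q\in Q$ and $w\in W$, a non-empty set $\Mv(q,w)$ of \emph{moves}. A move is a non-empty subset of $Q$, whose elements are its \emph{outcomes}.
\item Points of interest $p_1,\ldots,p_n$, with $n\geq1$, and a bound $M\geq1$. Each drone state \emph{photographs} at most one point.
\end{itemize}
A scenario is \emph{gust-only} if $|W|=1$, and \emph{weather-only} if every move has one outcome.
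\end{definition}

All sets are given as explicit lists. The bound $M$ is written in unary unless we say otherwise.

\begin{figure}[t]
\begin{small}
\[
\begin{array}{ll}
\textit{flight:} & Time@T,\,Wth(w)@T,\,\Pscr,\,\red{Dr(1,q_1)@T},\ldots,\red{Dr(N,q_N)@T}\\
&\qquad\mid T=T_1+d_1,\ldots,T=T_n+d_n\lra\\
& Time@T,\,Wth(w)@T,\,\Pscr,\,\blue{Go(1,m_1)@(T+1)},\ldots,\blue{Go(N,m_N)@(T+1)}\\[5pt]
\textit{gust:} & Time@T,\,\red{Go(Id,m)@T}\lra Time@T,\,\blue{Dr(Id,q)@(T+1)}\\[5pt]
\textit{click:} & Time@T,\,\red{Go(Id,m)@T},\,\red{P(p)@T'}\lra Time@T,\,\blue{Dr(Id,q)@(T+1)},\,\blue{P(p)@T}\\[5pt]
\textit{weather:}\ & Time@T,\,\red{Wth(w)@T'}\mid T=T'+1\lra Time@T,\,\blue{Wth(w')@(T+1)}
\end{array}
\]
\end{small}
\caption{Rules for $N$ drones, where $\Pscr$ stands for $P(p_1)@T_1,\ldots,P(p_n)@T_n$. For each move $m$ and each $q\in m$ there is a click rule if $q$ photographs a point $p$, and a gust rule otherwise. There is a weather rule for each $w$ and each $w'\in E(w)$.}
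\label{fig:rules}
\end{figure}

Figure~\ref{fig:rules} shows the rules for a fleet of $N$ drones. The last three kinds of rules are determined by the scenario, and the first kind is supplied by the designer. A \emph{flight program} contains exactly one flight rule for each choice of $w\in W$, $q_1,\ldots,q_N\in Q$ and $d_1,\ldots,d_n\in\{0,\ldots,2M\}$, and this rule must satisfy $m_i\in\Mv(q_i,w)$ for all $i$. Together with Tick, these rules form a PTS.

The initial configuration consists of $Time@0$, $Wth(w_0)@0$, and all facts $Dr(i,q_0)@0$ and $P(p_l)@0$. One step of the fleet takes two time units. The critical configurations are accordingly specified by the pairs
\[
\tup{\{Dr(Id,q)@T\},\emptyset}\quad\text{and}\quad\tup{\{Time@T,P(p_l)@T'\},\{T>T'+2M\}},
\]
for $q\in\Bad$ and $1\leq l\leq n$.

\begin{example}
The drones of~\cite[Figure~1]{kanovich16} give a gust-only scenario. A state records a grid position, an energy level, and whether a picture has just been taken. The states without energy are bad. There is a move for each available action, that is, flying in some direction, charging, or taking a picture. Its outcomes are the result of the action and the results of the wind rules that may fire instead. The number of states is linear in the number of grid cells times the battery capacity. A flight program plays the role of the guards $doMove$, $doCharge$ and $doClick$, except that it may also read the states of the other drones.
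\end{example}

\section{Fleet Size Properties}
\label{sec:problems}

\subsection{Verification Problems}

\begin{definition}
We say that $N\geq1$ drones \emph{suffice} for a scenario if some flight program for $N$ drones yields a PTS that satisfies survivability. The \emph{fleet problem} asks whether some number of drones suffices for a given scenario.
\end{definition}

It is convenient to view traces as plays of the following \emph{$N$-drone game} between the \emph{fleet} and the \emph{wind}. A position is a tuple $(w,q_1,\ldots,q_N)$, initially $(w_0,q_0,\ldots,q_0)$. In each step the fleet chooses moves $m_i\in\Mv(q_i,w)$. Then the wind chooses an outcome of each $m_i$ and a weather state in $E(w)$. Both players see the whole history. The fleet wins if no drone is ever in $\Bad$ and each point is photographed in any $M$ consecutive steps.

\begin{proposition}
\label{prop:game}
$N$ drones suffice if and only if the fleet has a winning strategy in the $N$-drone game. For given $N$ this is decidable.
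\end{proposition}

A strategy is \emph{silent} if the move of each drone depends only on its identifier, the history of the weather, and the history of its own states. The \emph{silent fleet problem} asks whether the fleet has a silent winning strategy for some $N$.

\subsection{Covering Games}

An \emph{arena} is given by $W,w_0,E,Q,q_0,\Mv$ as above and a \emph{target} $F\subseteq Q$. Its $N$-drone game is played in the same way, but now the fleet wins if in every position at least one drone is in $F$. The arena is \emph{coverable} if the fleet has a winning strategy for some $N$.

\begin{lemma}
\label{lem:arena}
Given a scenario, one can in polynomial time either conclude that no fleet suffices, or compute arenas, one for each point, such that some fleet suffices if and only if all of them are coverable. The construction preserves being gust-only and being weather-only, and it is also correct for silent strategies.
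\end{lemma}

Both statements are proved in Appendix~\ref{app:game}. Conversely, an arena with $q_0\in F$ is a scenario with one point, photographed by the states in $F$, with $M=1$ and $\Bad=\emptyset$. An arena with $q_0\notin F$ is not coverable. It is therefore enough to prove lower bounds for arenas. From now on, time is counted in steps of the game.

\section{Complexity Results}

\subsection{PSPACE-Completeness for Gusts}
\label{sec:pspace}

Fix a gust-only arena and write $\Mv(q)$ for the moves of $q$. For $X\subseteq Q$ let
\[
\Pre(X)=\{q\in Q\mid m\subseteq X\text{ for some }m\in\Mv(q)\}.
\]
A drone in $\Pre^d(X)$ can be steered so that it is in $X$ after exactly $d$ steps. For a drone outside $\Pre^d(X)$, the wind can prevent this. A coverable arena therefore satisfies
\begin{equation}
\label{eq:each}
q_0\in\Pre^t(F)\quad\text{for all }t\geq0.
\end{equation}
Condition~(\ref{eq:each}) is enough for an infinite fleet, which can devote one drone to each $t$. To deal with finite fleets we have to say what a drone can use up.

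A set $X$ is \emph{periodic} if $\Pre^d(X)=X$ for some $d\geq1$. Since $\Pre$ is a map on a finite set, we may fix $\pi\geq1$ with $\Pre^{2\pi}=\Pre^{\pi}$. The periodic sets are then the fixed points of $\Pre^\pi$, and $\Pre^\pi(Y)$ is periodic for every $Y$. For periodic $X$ and $d\in\mathbb{Z}$ write
\[
X_d=\Pre^{\,d\bmod\pi}(X),\qquad\text{so that}\qquad X_{d+1}=\Pre(X_d).
\]
The map $X\mapsto X_d$ permutes the periodic sets, and $X\subseteq Y$ if and only if $X_d\subseteq Y_d$. We think of $d$ as the \emph{distance} to a deadline, so $d$ decreases as time passes. A periodic set is a lasting asset. A drone that is in $X_d$ at distance $d$ can keep this property forever, and the wind can forever deny it to a drone that lacks it.

\begin{definition}
\label{def:ladder}
A \emph{ladder} is a list $X^0,\ldots,X^k$ of periodic sets, any two of which are comparable by inclusion. (The list need not be sorted by inclusion.) A step from $q$ at distance $d+1$ to $q'$ at distance $d$ \emph{loses} $X^j$ if $q\in X^j_{d+1}$ and $q'\notin X^j_d$. It \emph{gains} $X^j$ if $q\notin X^j_{d+1}$ and $q'\in X^j_d$.

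A \emph{schedule} of length $L$ is a non-decreasing map $J:\{0,\ldots,L\}\to\{0,\ldots,k+1\}$. The set $X^j$ is \emph{guarded} at distance $d$ if $j<J(d)$. We define $H^J_0=F$, and we put $q\in H^J_{d+1}$ if there is $m\in\Mv(q)$ such that for every $q'\in m$:
\begin{enumerate}
\item[(a)] the step from $q$ to $q'$ loses no set guarded at distance $d+1$, and
\item[(b)] $q'\in H^J_d$, or this step gains a set guarded at distance $d$.
\end{enumerate}
\end{definition}

Intuitively, a drone in $H^J_d$ can head for the target without risking a guarded asset, and the wind can stop it only by handing it a guarded asset. As the deadline approaches, the wind stops guarding the assets, beginning with the end of the list.

\begin{definition}
An \emph{exhaustion certificate} consists of a ladder, a schedule $J$, a distance $D$ in its domain, and a number $t$, such that $q_0\notin X^0_t$ and $H^J_D\subseteq X^0_D$.
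\end{definition}

\begin{example}
Let $Q=\{q_0,b,f,s\}$ and $F=\{q_0,f\}$. The states $q_0$ and $b$ have the moves $\{b\}$ (wait at the base) and $\{f\}$ (fly out). The only move of $f$ is $\{b,s\}$, so a gust may strand the drone on its way back. The only move of $s$ is $\{s\}$. Condition~(\ref{eq:each}) holds. However, the ladder $X^0=\emptyset$, $X^1=\{q_0,b\}$ and the constant schedule $J=2$ give $H^J_1=\emptyset$, which is a certificate.
\end{example}

\begin{theorem}
\label{th:char}
A gust-only arena is coverable if and only if it satisfies~(\ref{eq:each}) and has no exhaustion certificate.
\end{theorem}

Given a certificate, the wind attacks again and again. Each attack either leaves the target empty or makes the fleet give up an asset, and a lexicographic count shows that the latter happens only finitely often (Appendix~\ref{app:sound}).

The converse is the main difficulty (Appendix~\ref{app:complete}). The fleet stores its idle drones in periodic sets. We first put arbitrary prices on these sets and show that one deadline can be served without a net loss of value, by a number of drones that \emph{does not depend on the prices}. For this the fleet sends out a squad for every schedule, and it takes a risk only after the wind has paid for that risk by stopping a much larger squad. A duality argument then combines the plans for different prices into one strategy under which no store ever runs empty.

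A certificate can be guessed step by step while keeping only one chain of subsets of $Q$ in memory. This gives the upper bound in the next theorem. The lower bound comes from alternating automata over a one-letter alphabet. Both are proved in Appendix~\ref{app:pspace}.

\begin{theorem}
\label{th:pspace}
The fleet problem for gust-only scenarios is PSPACE-complete. The upper bound holds even if $M$ is written in binary. The lower bound holds for one point, $M=1$ and $\Bad=\emptyset$.
\end{theorem}

\begin{corollary}
There is an algorithm that, given a gust-only scenario, returns the least number of drones that suffices, or reports that there is none.
\end{corollary}

Indeed, if the answer to the fleet problem is positive, we try $N=1,2,\ldots$ using Proposition~\ref{prop:game}.

\subsection{Undecidability for Gusts and Weather}
\label{sec:undec}

The goal of a covering game only distinguishes between no drone and some drone, and no move can test the state of another drone. It may therefore seem that such a game cannot count. Nevertheless it can. Gusts let the wind endanger drones one at a time, and the weather can make each such incident cost the fleet one unit of a limited resource held by other drones. In this way the wind can check any strict homogeneous linear inequality between the numbers of drones in different states. The fleet can then be forced to carry out a numerical computation, and the number of drones determines its precision.

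\begin{theorem}
\label{th:undec}
The fleet problem for scenarios with both gusts and weather is undecidable, even for one point, $M=1$ and $\Bad=\emptyset$.
\end{theorem}

The proof, in Appendix~\ref{app:undec}, is a reduction from the infinite Post correspondence problem. Since each fixed $N$ can be checked by Proposition~\ref{prop:game}, we obtain:

\begin{corollary}
Among scenarios with gusts and weather for which some fleet suffices, the least sufficient fleet is not bounded by any computable function of the size of the scenario.
\end{corollary}

\subsection{Complexity Results without Gusts or without Communication}
\label{sec:weather}

In the \emph{population game} of a complete nondeterministic finite automaton with a distinguished state $f$, there are $N$ tokens on the initial state. One player repeatedly chooses a letter, and the other moves each token along a transition with that letter. The first player wins if at some time all tokens are on $f$. Deciding whether the first player wins for every $N$ is EXPTIME-complete~\cite[Theorem~2.5]{bertrand19}. The next proposition is a restatement of this result, with the wind as the first player.

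\begin{proposition}
\label{prop:weather}
The fleet problem for weather-only scenarios, with $M$ in unary, is EXPTIME-complete.
\end{proposition}

If the drones are silent, the gusts that hit one drone have no influence on the others. A subset construction then removes the gusts.

\begin{theorem}
\label{th:silent}
The silent fleet problem for scenarios with gusts and weather, with $M$ in unary, is in 2EXPTIME.
\end{theorem}

Both proofs are in Appendix~\ref{app:weather}. Theorems~\ref{th:undec} and~\ref{th:silent} reverse the familiar situation in synthesis, where central control is decidable and distributed control is not~\cite{pnueli90}.

\section{Related and Future Work}
\label{sec:related}

This paper studied whether some number of identical, non-obstructing drones can be made to satisfy survivability. Under central coordination the problem is PSPACE-complete with gusts only and undecidable with gusts and weather.

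PTS, survivability and the drone scenario are due to Kanovich et al.~\cite{kanovich16}. Later work added the properties of recoverability and reliability~\cite{kanovich21} and time-bounded resilience~\cite{bankirigin24}. In these problems the initial configuration, and with it the number of agents, is part of the input. The routing literature treats recurrent visits with deadlines when there is no interference~\cite{ho15,afshani22}. There a sufficient fleet always exists, because a vehicle can be parked at each site.

The work closest to ours is that of Bertrand et al.~\cite{bertrand19}. They observed that infinite populations behave differently from all finite ones, and they proved a doubly exponential bound on the population size that has to be considered. Hazard and Kuperberg~\cite{hazard23} use these games to study explorable automata, and Colcombet, Fijalkow and Ohlmann~\cite{colcombet20} let the tokens move at random. In all these games only one side acts on individual tokens. In ours both sides do. Theorem~\ref{th:undec} shows that the result of~\cite{bertrand19} has no extension to this setting, and Theorem~\ref{th:pspace} solves the setting when there is a single letter.

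Our proofs borrow several ideas. The ultimately periodic sequence $\Pre^t(F)$, and its connection with one-letter alternating automata~\cite{holzer95,jancar07}, are central to the study of synchronizing objectives~\cite{doyen19,doyen22}, which concerns probability mass rather than finite fleets. Lemma~\ref{lem:stock} is a special case of known results on multi-dimensional energy games~\cite{brazdil10,chatterjee10}, and its proof is the usual interleaving argument. Encoding Post's problem by the squared difference of two numbers comes from the theory of probabilistic automata~\cite{bertoni77,blondel03}. So does the device of a test that is repeated until it saves or destroys the population, which resembles the construction in~\cite{gimbert10}. To our knowledge, the exhaustion certificates, the squad strategy and the use of gusts for counting are new.

Some questions remain open. We take the battery capacity as given, and we do not know whether it can be treated as a second unknown. The fleets built in Appendix~\ref{app:complete} are very large, and we have not determined the worst-case size of the least fleet for gust-only scenarios. Our upper bounds do not cover drones that compete for a resource, such as a base station with one charging slot. Finally, there are natural information patterns between silence and central coordination. One of them is that of~\cite{kanovich16}, where a drone sees its own state and the ages of the pictures.

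\appendix

\section{From PTS to covering games (Proposition~\ref{prop:game} and Lemma~\ref{lem:arena})}
\label{app:game}

\begin{proof}[of Proposition~\ref{prop:game}]
Consider a lazy trace that has been compliant so far. At an even time exactly one flight rule fires, followed by Tick. At an odd time one weather rule fires, and one gust or click rule fires for each drone. Their order does not affect the result, and they are followed by Tick. Thus times $2t-2$ and $2t-1$ carry out step $t$ of the game, and every choice of the wind occurs in some trace.

A picture taken in step $t$ has timestamp $2t-1$. It leads to a critical configuration exactly if it is not renewed in steps $t+1,\ldots,t+M$. Likewise, an initial picture leads to one exactly if it is not renewed in steps $1,\ldots,M$. So the compliant infinite traces correspond to the plays won by the fleet.

If we add the ages $d_1,\ldots,d_n$ of the pictures to the positions, we obtain a finite safety game. Its positional strategies are the flight programs. Finite safety games are decidable, and a player who wins one has a positional winning strategy.
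\qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:arena}]
Compute the largest set $\Sigma\subseteq W\times(Q\setminus\Bad)$ such that each $(w,q)\in\Sigma$ has a move $m\in\Mv(q,w)$ with $E(w)\times m\subseteq\Sigma$. Call such moves \emph{safe}. From a pair outside $\Sigma$, the wind can force a drone into $\Bad$. So no fleet suffices if $(w_0,q_0)\notin\Sigma$. Otherwise, a winning strategy uses only safe moves, and safe moves avoid $\Bad$. We delete the unsafe moves of the pairs in $\Sigma$ and forget about $\Bad$.

The arena for a point $p$ has the states $(q,a)\in Q\times\{0,\ldots,M\}$ and the initial state $(q_0,0)$. The first component moves as before. The \emph{age} $a$ becomes $0$ if the new state photographs $p$, and $\min(a+1,M)$ otherwise. The target is $\{(q,a)\mid a<M\}$. Some drone is in the target at all times exactly if $p$ is photographed in any $M$ consecutive steps.

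A winning fleet for the scenario therefore wins in every arena. Conversely, winning fleets for the $n$ arenas, flown side by side, form a winning fleet for the scenario. The age of a drone is determined by its own history, so both directions preserve silence.
\qed
\end{proof}

\section{A certificate defeats every fleet (Theorem~\ref{th:char}, only if)}
\label{app:sound}

If $q_0\notin\Pre^t(F)$, the wind keeps each drone outside $\Pre^{t-s}(F)$ at each time $s\leq t$, and wins at time $t$.

Now suppose that a certificate is given, and fix $N$. At time $s$ let $n_j$ be the number of drones in $X^j_{t-s}$. Initially $n_0=0$.

Whatever move a drone makes, the wind can choose an outcome that gains no set of the ladder. To see this, let $X^j$ be the largest set under inclusion such that the drone is outside $X^j_{d+1}=\Pre(X^j_d)$. (If there is none, nothing can be gained.) The move has an outcome outside $X^j_d$, and this outcome is also outside all smaller sets. We call this choice \emph{holding} the drone. While the wind holds all drones, no $n_j$ increases.

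The wind holds all drones until a time $s$ with $t-s\equiv D\pmod\pi$, and then starts an \emph{attack} at distance $D$. Since $n_0=0$ and $H^J_D\subseteq X^0_D$, no drone is in $H^J_D$. Suppose that the attack has reached distance $d+1$, that no drone is in $H^J_{d+1}$, and that the fleet has chosen its moves. There are two cases.
\begin{enumerate}
\item Some move has an outcome that loses a set $X^j$ with $j<J(d+1)$. The wind chooses this outcome, holds all other drones, and \emph{abandons} the attack. The chosen outcome gains nothing, because every set of the ladder that did not contain the drone is a subset of $X^j$.
\item All outcomes of all chosen moves satisfy~(a). Since no drone is in $H^J_{d+1}$, each move has an outcome that violates~(b). The wind chooses these outcomes. Then no drone is in $H^J_d$, and no set $X^j$ with $j<J(d)$ is gained.
\end{enumerate}
If the attack reaches distance $0$, no drone is in $H^J_0=F$ and the wind has won.

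Suppose that the attack is abandoned at distance $d+1$, and let $i=J(d+1)\geq1$. As $J$ is non-decreasing, none of $X^0,\ldots,X^{i-1}$ was gained during the attack, and one of them was lost. So $n_0$ is still $0$, and $(n_0,\ldots,n_k)$ has decreased lexicographically. The wind then repeats the procedure. The vector lies in $\{0,\ldots,N\}^{k+1}$, so only finitely many attacks are abandoned.
\qed

\section{Without a certificate a finite fleet wins (Theorem~\ref{th:char}, if)}
\label{app:complete}

A \emph{pool} is a non-empty periodic set. A drone is \emph{stored} in the pool $Z$ if it is steered so that it is in $Z_d$ at each distance $d$. This can go on forever, since $Z_{d+1}=\Pre(Z_d)$. The fleet may \emph{withdraw} a stored drone at any distance $d$, and we assume nothing about its state except that it lies in $Z_d$. A drone that is in $Z_d$ at distance $d$ may be \emph{deposited} in $Z$.

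\subsection{Serving one deadline without loss}

In this subsection we fix a ladder $X^0,\ldots,X^k$ such that
\begin{equation}
\label{eq:nocert}
H^J_d\not\subseteq X^0_d\quad\text{for all schedules $J$ and all $d$ in the domain of $J$.}
\end{equation}
Put $L=(k+2)(\pi+1)$. All schedules below have length $L$, and $S$ is their number. The first lemma says that drones for any schedule can be taken from a pool.

\begin{lemma}
\label{lem:launch}
For each schedule $J$ there are a distance $\lambda(J)<L$ and a pool $Z(J)\not\subseteq X^0$ with the following property, where $\lambda=\lambda(J)$. Every state in $Z(J)_\lambda$ lies in $H^J_\lambda$, or lies in $X^j_\lambda$ for some $j<J(\lambda)$ with $Z(J)\not\subseteq X^j$.
\end{lemma}

\begin{proof}
The map $J$ is non-decreasing and has at most $k+2$ values. So it is constant on an interval $[\lambda-\pi,\lambda]\subseteq[0,L-1]$. Below, ``guarded'' refers to this interval. By~(\ref{eq:nocert}) there is $q\in H^J_\lambda\setminus X^0_\lambda$. Let $A$ be the largest guarded set with $q\notin A_\lambda$, or $\emptyset$ if there is none. Let $C$ be the smallest guarded set with $q\in C_\lambda$, or $Q$ if there is none. Then $A\subseteq C$, and every guarded set is contained in $A$ or contains $C$. Put
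\[
Y(d)=A_d\cup(H^J_d\cap C_d).
\]
We claim that $Y(d+1)=\Pre(Y(d))$ for $\lambda-\pi\leq d<\lambda$. Both sides contain $A_{d+1}$ and are contained in $C_{d+1}$. For a state in $C_{d+1}\setminus A_{d+1}$, condition~(a) of Definition~\ref{def:ladder} says that $m\subseteq C_d$, and condition~(b) says that $m\subseteq H^J_d\cup A_d$. Together they say that $m\subseteq Y(d)$. This proves the claim.

Hence $Y(\lambda)=\Pre^\pi(Y(\lambda-\pi))$ is periodic. Let $Z(J)$ be the periodic set with $Z(J)_\lambda=Y(\lambda)$. Since $q\in Y(\lambda)$, the set $Z(J)$ is non-empty and is contained neither in $X^0$ nor in $A$. Finally, $Y(\lambda)\subseteq H^J_\lambda\cup A_\lambda$.
\qed
\end{proof}

Now give each $X^j$ a real \emph{price} $g_j$, where $g_0\geq g_1\geq\cdots\geq g_k\geq0$. The \emph{value} of a drone in state $q$ at distance $d$ is the sum of the $g_j$ with $q\in X^j_d$. The \emph{cost} of withdrawing a drone from $Z$ is the sum of the $g_j$ with $Z\subseteq X^j$.

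\begin{lemma}
\label{lem:squads}
There is a number $B$, depending only on $k$ and $\pi$, such that the fleet has a strategy from distance $L$ to distance $0$ with the following properties.
\begin{enumerate}
\item It withdraws at most $B$ drones, all from pools not contained in $X^0$.
\item At distance $0$ one of the withdrawn drones is in $F$.
\item At distance $0$ the total value of the withdrawn drones is at least their total cost.
\end{enumerate}
\end{lemma}

\begin{proof}
We also count it as a gain of $X^j$ if a drone is withdrawn at distance $d$ from a pool $Z\not\subseteq X^j$ and happens to be in $X^j_d$. Let $G_j$ be the number of gains of $X^j$ made so far by withdrawn drones. With this convention, the total value minus the total cost equals the total price of all gains minus the total price of all losses.

Define squad sizes $K_0\leq\cdots\leq K_{k+1}$ and thresholds $\theta_0,\ldots,\theta_k$ by
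\[
K_0=1,\qquad\theta_j=(k+1)\,L\,S\,K_j,\qquad K_{j+1}=K_j+\theta_0+\cdots+\theta_j,
\]
and let $B=S\,K_{k+1}$. During the play the fleet constructs a schedule $J^*$, starting with $J^*(L)=k+1$. A schedule is \emph{current} at distance $d$ if it agrees with $J^*$ on $[d,L]$. Some of the withdrawn drones are organized in disjoint \emph{squads}, and the others are \emph{retired}. The fleet maintains the following invariant at each distance $d$, where $j=J^*(d)$.
\begin{quote}
We have $G_i<\theta_i$ for all $i<j$. There is one squad for each current schedule $J$ with $\lambda(J)\geq d$. Its drones are in $H^J_d$, and its size is at least $K_j-\sum_{i<j}G_i$ and at most $K_j$.
\end{quote}
At distance $L$ this holds with no squads. For the step from $d+1$ to $d$, let $j=J^*(d+1)$. The fleet proceeds as follows.
\begin{enumerate}
\item Each drone in the squad of $J$ makes a move that witnesses its membership in $H^J_{d+1}$. By~(a), it loses no $X^i$ with $i<j$. Each retired drone stays in the smallest set of the ladder that contains it, if there is one, and so loses nothing.
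\item The wind chooses the outcomes. Then, for each $J$ that was current at $d+1$ and has $\lambda(J)=d$, the fleet withdraws $K_j$ drones from $Z(J)$. They form the squad of $J$.
\item The counts $G_i$ are updated. Let $j'$ be the least $i<j$ with $G_i\geq\theta_i$, or $j'=j$ if there is none. The fleet sets $J^*(d)=j'$.
\item The squads of the schedules that are no longer current retire. From each remaining squad, of a schedule $J$ say, the drones outside $H^J_d$ retire. If more than $K_{j'}$ drones are left in it, the excess retires too.
\end{enumerate}

Only the lower bound on the size of the squads needs to be checked. Let $J$ be current at $d$, so $J(d)=j'$, and let $\lambda(J)\geq d$. Write $G_i$ and $G'_i$ for the counts before and after the step. Before item~4, the squad of $J$ has at least $K_j-\sum_{i<j}G_i$ drones. This number is at least $K_{j'}-\sum_{i<j'}G_i$. That is trivial if $j'=j$, and for $j'<j$ we have
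\[
K_j-\sum_{i<j}G_i\;\geq\;K_j-\sum_{i<j}\theta_i\;=\;K_{j-1}\;\geq\;K_{j'}.
\]
Each drone of the squad that is outside $H^J_d$ has just gained some $X^i$ with $i<j'$. This follows from~(b) for an old squad and from Lemma~\ref{lem:launch} for a new one. So at least $K_{j'}-\sum_{i<j'}G'_i$ drones are in $H^J_d$, and cutting the squad down to $K_{j'}$ drones respects this bound. The invariant is preserved.

Each schedule receives at most one squad, which gives the first property. The lower bound in the invariant is $K_0=1$ for $j=0$ and at least $K_{j-1}\geq1$ otherwise. At distance $0$ the schedule $J^*$ is current, so it has a non-empty squad in $H^{J^*}_0=F$. This is the second property.

For the third property, consider the steps with $J^*(d+1)=j$. If $j=k+1$, nothing is lost in them. If $j\leq k$, there are at most $L$ such steps, and in each of them at most $S\,K_j$ drones move as members of squads. Each of these loses at most $k+1$ sets, all of price at most $g_j$. So the losses in these steps have total price at most $\theta_jg_j$. But $J^*$ takes the value $j\leq k$ only after $X^j$ has been gained $\theta_j$ times, and these gains have total price $\theta_jg_j$. Different values of $j$ are paid for by gains with different indices. Hence the gains cover all losses.
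\qed
\end{proof}

\subsection{From prices to stocks}

The next lemma is a known fact about energy games~\cite{brazdil10,chatterjee10}. We include its short proof.

\begin{lemma}
\label{lem:stock}
Let $O_1,\ldots,O_n$ be finite non-empty subsets of $\mathbb{Z}^e$. Suppose that for each $\omega\in\mathbb{R}^e$ there is an $i$ with $\omega\cdot o\geq0$ for all $o\in O_i$. A player repeatedly chooses an index $i$, and an opponent answers with some $o\in O_i$. Then for some constant $c$ the player has a strategy that keeps every coordinate of the sum of the answers at least $-c$.
\end{lemma}

\begin{proof}
We use induction on $\sum_i|O_i|$. If each $O_i$ is a singleton $\{o_i\}$, no hyperplane strictly separates $0$ from the $o_i$. So $0$ is a convex combination of the $o_i$, with coefficients that may be taken rational. Thus some non-empty finite sequence of choices has sum $0$, and the player repeats it forever.

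Otherwise, say $O_1$ is the disjoint union of non-empty sets $O'$ and $O''$. The hypothesis remains true if $O_1$ is replaced by $O'$ or by $O''$. So we obtain two strategies with constants $c'$ and $c''$. The player maintains an imaginary play for each. If one of the strategies next asks for an index other than $1$, the player chooses that index and passes the answer to it. If both ask for $1$, the player chooses $1$ and passes the answer to the first strategy if it lies in $O'$, and to the second otherwise. The real sum is the sum of the two imaginary sums, so $c=c'+c''$ works.
\qed
\end{proof}

\subsection{Serving all deadlines}

Assume that~(\ref{eq:each}) holds and that there is no certificate. From now on let $L$ and $B\geq2$ be upper bounds for the numbers of Lemma~\ref{lem:squads} over all $k\leq2^{|Q|}$. Let $\Lambda\geq L+\pi$ be a multiple of $\pi$.

By~(\ref{eq:each}), each time $t<L$ can be covered by a drone of its own. For each $r$ with $L\leq r<L+\Lambda$ we construct a separate finite fleet that has a drone in $F$ at the \emph{deadlines} $r,r+\Lambda,r+2\Lambda,\ldots$. Together these fleets cover all times.

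Fix $r$. All deadlines are congruent modulo $\pi$, so storing a drone in a pool means the same for all of them. Call a pool $Z$ \emph{initial} if $q_0\in Z_r$. At time $0$ we may store any number of drones in each initial pool. The pool $Q$ is initial, and by~(\ref{eq:each}) so is $\Pre^\pi(F)$.

A \emph{cycle} lasts from $L$ steps before a deadline until $\pi$ steps after it. Let $\Zscr$ be a set of pools that includes all initial pools. A \emph{plan over $\Zscr$} is a strategy for one cycle that withdraws at most $B$ drones, all from pools in $\Zscr$, has a drone in $F$ at the deadline, and deposits all withdrawn drones at the end. A cycle is \emph{lucky} if some drone is deposited in a pool outside $\Zscr$. The \emph{effect} of any other cycle is the vector $o\in\{-B,\ldots,B\}^{\Zscr}$ of deposits minus withdrawals.

\begin{lemma}
\label{lem:plan}
For each $\omega\in\mathbb{R}^{\Zscr}$ there is a plan over $\Zscr$ under which every cycle is lucky or has an effect $o$ with $\omega\cdot o\geq0$.
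\end{lemma}

\begin{proof}
The coordinates of an effect add up to $0$. So we may add a constant to $\omega$ and assume $\omega\geq0$. List $\Zscr$ as $Z^1,\ldots,Z^k$ with weights $\omega_1\geq\cdots\geq\omega_k$, and put $\omega_{k+1}=0$. Let $U$ be the union of the pools outside $\Zscr$. For $0\leq i\leq k$ let
\[
V^i=\Pre^\pi(U\cup Z^1\cup\cdots\cup Z^i).
\]
These sets are periodic, and $V^0\subseteq\cdots\subseteq V^k=Q$. Since pools are fixed by $\Pre^\pi$, we have $Z^i\subseteq V^i$, and every pool outside $\Zscr$ is contained in $V^0$.

Suppose first that $q_0\in V^0_r$. Then $V^0$ is an initial pool. The plan withdraws a drone from $\Pre^\pi(F)$ at distance $\pi$, steers it into $F$, and later deposits it in $Q$. At the deadline it withdraws a drone from $V^0$ and steers it into $U$. This makes the cycle lucky.

Now suppose that $q_0\notin V^0_r$. For $i\geq1$ give $V^i$ the price $\omega_i-\omega_{i+1}$, and give $V^0$ the largest of these prices. List the sets in order of non-increasing price, beginning with $X^0=V^0$. This is a ladder. It satisfies~(\ref{eq:nocert}), for otherwise we would have a certificate with $t=r$. Until the deadline the plan follows Lemma~\ref{lem:squads}. The pools it uses are not contained in $V^0$, so they belong to $\Zscr$. A withdrawal from $Z^i$ costs at least $\omega_i$, since $Z^i$ is contained in $V^i,\ldots,V^k$.

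At the deadline, take for each withdrawn drone the least $i$ such that it is in $V^i$. In the next $\pi$ steps, steer it into $U\cup Z^1\cup\cdots\cup Z^i$. If it arrives in $U$, deposit it in a pool outside $\Zscr$. Otherwise $i\geq1$, its value at the deadline was exactly $\omega_i$, and we deposit it in one of $Z^1,\ldots,Z^i$, which has weight at least $\omega_i$. If the cycle is not lucky, the weight of the deposits is thus at least the total value. By Lemma~\ref{lem:squads} this is at least the total cost, and hence at least the weight of the withdrawals.
\qed
\end{proof}

We finally show that for each $\Zscr$ there is a number $c(\Zscr)$ with the following property. If each pool in $\Zscr$ holds at least $c(\Zscr)$ drones before some cycle, then the fleet can serve the deadline of this cycle and all later ones. Applied to the set of initial pools, this completes the proof of Theorem~\ref{th:char}.

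We use downward induction on $\Zscr$. Let $c'\geq1$ be an upper bound on $c(\Zscr')$ for all $\Zscr'\supsetneq\Zscr$. As $\omega$ ranges over $\mathbb{R}^\Zscr$, there are only finitely many different sets
\[
O_\omega=\{o\in\{-B,\ldots,B\}^{\Zscr}\mid\omega\cdot o\geq0\}.
\]
They contain $0$ and satisfy the hypothesis of Lemma~\ref{lem:stock}. Take the strategy and the constant $c$ of that lemma. When the strategy chooses $O_\omega$, the fleet runs the plan of Lemma~\ref{lem:plan} for $\omega$. It passes the effect to the strategy as the answer, or passes $0$ if the cycle was lucky.

Nothing is withdrawn from pools outside $\Zscr$. So after at most $c'2^{|Q|}$ lucky cycles, if that many occur, some pool $Z\notin\Zscr$ holds at least $c'$ drones. The fleet then switches to the strategy for $\Zscr\cup\{Z\}$. Up to that moment, at the end of each cycle, each pool in $\Zscr$ has decreased by at most $c+Bc'2^{|Q|}$. Therefore
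\[
c(\Zscr)=c+Bc'2^{|Q|}+B+c'
\]
leaves enough drones for every withdrawal and for the switch.
\qed

\section{PSPACE upper and lower bound proofs (Theorem~\ref{th:pspace})}
\label{app:pspace}

\paragraph{Upper bound.}
By Lemma~\ref{lem:arena} and Theorem~\ref{th:char}, we have to test~(\ref{eq:each}) and the existence of a certificate. The iterates of a set under $\Pre$ start repeating within $2^{|Q|}$ steps. So we can check in polynomial space whether a set is periodic, and whether one of its iterates omits $q_0$. In particular we can check~(\ref{eq:each}).

The following non-deterministic algorithm searches for a certificate. It stores the sets $X=X^0_d$ and $H=H^J_d$, and the family $\Cscr=\{X^j_d\mid j<J(d)\}$. Call a family \emph{admissible} if it is empty, or if it is a chain of periodic sets that has $X$ as a member.
\begin{enumerate}
\item Guess a periodic set $X$ one of whose iterates omits $q_0$, and an admissible family $\Cscr$. Set $H:=F$.
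\item If $H\subseteq X$, then ACCEPT.
\item Guess an admissible family $\Cscr'\supseteq\Cscr$, which stands for $\{X^j_d\mid j<J(d+1)\}$. Compute the next value of $H$ by Definition~\ref{def:ladder}, using $\Cscr'$ in~(a) and $\Cscr$ in~(b).
\item Set $X:=\Pre(X)$ and $\Cscr:=\{\Pre(Y)\mid Y\in\Cscr'\}$, and go to~2.
\end{enumerate}
Every certificate gives an accepting run. Conversely, each set guessed at distance $d$ equals $Z_d$ for a unique periodic $Z$. Listing these sets $Z$ in the order in which they were guessed, with $X^0$ first, turns an accepting run into a certificate. A chain has at most $|Q|+1$ members, so the algorithm uses polynomial space. By Savitch's theorem~\cite{savitch70} the problem is in PSPACE.

If $M$ is written in binary, we run the same tests on the arenas of Appendix~\ref{app:game} without constructing them. By induction on $d$, whether $(q,a)$ lies in $\Pre^d(Y)$ depends on $a$ only through $\min(a+d,M)$. Hence membership in a periodic set does not depend on $a$, and such a set is stored as a set of drone states of the scenario. By another induction, whether $(q,a)$ lies in $H^J_d$, or in $\Pre^d(F)$, depends on $a$ only through the truth value of $a+d<M$. So these sets are stored as two sets of drone states and the binary counter $\min(d,M)$. All representations have polynomial size and are updated in polynomial time.

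\paragraph{Lower bound.}
Emptiness of alternating finite automata over a one-letter alphabet is PSPACE-complete~\cite{holzer95,jancar07}. By dualization, so is universality. Such an automaton assigns to each state a positive Boolean formula over the states. Pad these formulas so that all leaves have the same depth $c\geq1$, and turn their nodes into states of an arena, identifying roots and leaves with the states of the automaton. A disjunction has one singleton move for each child. A conjunction has a single move, the set of its children. Let $F$ consist of the accepting states and all intermediate nodes. Then $q_0\in\Pre^{ct}(F)$ if and only if the word of length $t$ is accepted, and $q_0\in\Pre^s(F)$ whenever $c$ does not divide $s$. So deciding~(\ref{eq:each}) is PSPACE-hard.

Given a gust-only arena with $n$ states, we now build an arena that is coverable if and only if the given one satisfies~(\ref{eq:each}). For each of the first $n$ primes $p$, add states $c_{p,i}$ for $i\in\mathbb{Z}/p\mathbb{Z}$, where $c_{p,i}$ has the single move $\{c_{p,i+1}\}$. Give each state of $F$ an additional \emph{exit} move whose outcomes are all the $c_{p,1}$. Add the states $c_{p,0}$ to the target. Let $R\geq2^n$ be the product of the primes.

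If~(\ref{eq:each}) holds, use one drone for each $t<R$. It reaches $F$ at time $t$ and exits. Whatever prime the wind chooses, the drone is in the target at the times $t,t+R,t+2R,\ldots$.

If~(\ref{eq:each}) fails, it fails for some $t<2^n$. As long as a drone has not exited, the wind keeps it outside the set $\Pre^{t-s}(F)$ of the given arena at time $s$. If it exits at a time $s<t$, the wind chooses a prime that does not divide $t-s$. Such a prime exists because $0<t-s<R$. So no drone is in the target at time $t$.
\qed

\section{Encoding of the infinite Post correspondence problem (Theorem~\ref{th:undec})}
\label{app:undec}

The following problem is undecidable~\cite{ruohonen85,blondel03}. Given a finite alphabet $\Gamma$ and morphisms $h_1,h_2$ that map each letter to a non-empty word over the digits $1,2$, is there an infinite word on which $h_1$ and $h_2$ agree? We call such a word a \emph{solution}. We construct an arena that is coverable if and only if there is no solution.

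\subsection{A numerical form of the problem}

For $v\in\Gamma^*$ let $\alpha(v)$ and $\beta(v)$ be the numbers with the decimal expansions $0.h_1(v)3$ and $0.h_2(v)4$. Put
\[
\varepsilon=\inf_{v\in\Gamma^*}(\alpha(v)-\beta(v))^2.
\]
Then $\varepsilon=0$ if and only if there is a solution. Indeed, the two expansions always differ, and all their digits are at most $4$. If they first differ at position $i$, then $10^{-i}/2\leq|\alpha(v)-\beta(v)|\leq10^{1-i}$. So $\varepsilon=0$ exactly if there are words $v_1,v_2,\ldots$ such that $h_1(v_i)$ and $h_2(v_i)$ have a common prefix of length $i$. The prefixes of a solution are such words. Conversely, given such words, K\"onig's lemma yields an infinite word each of whose prefixes $v$ is a prefix of infinitely many $v_i$. For each such $v$, one of $h_1(v)$ and $h_2(v)$ is a prefix of the other. Hence the infinite word is a solution.

Let $z(v)=(\alpha,\beta,\alpha^2,\alpha\beta,\beta^2)\in(0,1)^5$, where $\alpha=\alpha(v)$ and $\beta=\beta(v)$. Then $(\alpha-\beta)^2=z_3-2z_4+z_5$. For $a\in\Gamma$ we have $\alpha(av)=\gamma+\rho\,\alpha(v)$, with rationals $0<\gamma\leq1/4$ and $0<\rho\leq1/10$ that depend only on $a$. The same holds for $\beta$. Multiplying out gives
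\[
z(av)=A_a\,z(v)+b_a,
\]
where $b_a$ is a positive rational vector and $A_a$ is a non-negative rational matrix with row sums at most $1/2$. We add a start letter $*\notin\Gamma$, put $A_*=0$, and let $b_*$ be the value of $z$ on the empty word.

\subsection{The arena}

There are two absorbing states, \emph{saved} and \emph{lost}. The target consists of all states except \emph{lost}. A drone that is neither saved nor lost is \emph{active}. The moves below are those of active drones. Where no move is specified, a drone stays in its state.

\paragraph{Dealing.}
There are twelve \emph{piles}: a unit pile, five lower piles, five upper piles, and a spare pile. Each pair of piles is a state, recording the previous and the present pile of a drone. Initially both are the spare pile. Each $a\in\Gamma\cup\{*\}$ is a weather state, and $w_0=*$.

In weather $*$, the fleet sends each active drone, whatever its state, to a pile of the fleet's choice, and its previous pile is set to the spare pile. In weather $a\in\Gamma$, the present pile of each drone becomes its previous pile. Drones in the unit pile stay there, and the fleet sends each other drone to any of the other eleven piles. All these moves have a single outcome.

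After such a \emph{deal} in weather $a$, let $u$ be the size of the unit pile. Let $x,y\in\mathbb{N}^5$ be the previous sizes of the lower and the upper piles, and $x',y'$ their present sizes. The deal is \emph{correct} if the following eleven strict inequalities hold, the first two being read coordinatewise:
\begin{equation}
\label{eq:deal}
x'<A_ax+u\,b_a,\qquad y'>A_ay+u\,b_a,\qquad x'_3-2y'_4+x'_5>0.
\end{equation}
After clearing denominators, each of them has the form $\sum_sc_sn_s>0$. Here $s$ ranges over the pairs of piles, $n_s$ is the number of drones in state $s$, and the $c_s$ are integers that depend only on $a$ and the inequality. The successors of the weather state $a$ are the letters of $\Gamma$ and eleven states $\mathit{test}(a,i)$, one for each inequality.

\paragraph{Testing.}
During a test, the state of an active drone consists of an integer \emph{balance}, bounded in absolute value by the largest $|c_s|$ that occurs, and a mark, which is \emph{clear}, \emph{exposed} or \emph{paid}.
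\begin{itemize}
\item In weather $\mathit{test}(a,i)$, a drone in state $s$ receives the balance $c_s$ of the chosen inequality and becomes exposed. The next weather is $\mathit{pay}$.
\item In weather $\mathit{pay}$, each drone may stay as it is. A drone with positive balance has a second move, which lowers its balance by $1$ and marks it as paid. The next weather is $\mathit{storm}$ or $\mathit{audit}$.
\item In weather $\mathit{storm}$, each drone has one move. One outcome keeps its balance and marks it as clear. If the balance is negative, there is a second outcome, which raises the balance by $1$ and marks the drone as exposed. The next weather is $\mathit{pay}$.
\item In weather $\mathit{audit}$, the paid drones become saved and the exposed drones become lost. The next weather is $*$.
\end{itemize}

\begin{lemma}
\label{lem:test}
Suppose that a test starts with at least one active drone. If the tested inequality holds, the fleet can ensure that an audit ending this test saves a drone or loses none. If it fails, the wind can force an audit that loses a drone and saves none.
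\end{lemma}

\begin{proof}
Let $C^+$ be the sum of the positive initial balances and $-C^-$ the sum of the negative ones. The inequality says that $C^+\geq C^-+1$. Call a step in weather $\mathit{pay}$ \emph{urgent} if some drone is exposed at its beginning. The first such step is urgent. Every later urgent step uses up at least one unit of negative balance. So there are at most $C^-+1$ urgent steps.

If the inequality holds, the fleet lets exactly one drone pay in each urgent step, and none in other steps. An audit after an urgent step saves this drone. An audit after any other step finds no exposed drone.

If the inequality fails, the wind exposes exactly one drone in each storm. It can thus make $C^-+1>C^+$ successive pay steps urgent. In one of them no drone pays, and the wind then calls the audit.
\qed
\end{proof}

\subsection{Correctness}

\paragraph{There is no solution.}
Then $\varepsilon>0$. Choose an integer $u>8/\varepsilon$ and take $N=11u+10$ drones. In every deal the fleet has $u$ drones in the unit pile. It takes for $x'$ the largest and for $y'$ the least integer vector allowed by the first two conditions in~(\ref{eq:deal}). The remaining drones are spare.

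Suppose that the deals since the last $*$ were $a_1,\ldots,a_l$, and let $z=z(a_l\cdots a_1)$. We claim that in each coordinate
\[
uz-2\leq x'\leq uz\leq y'\leq uz+2.
\]
This follows by induction on $l$. The matrix $A_a$ is non-negative and turns an error of at most $2$ into an error of at most $1$, and rounding adds at most $1$. Moreover, $x'\geq0$ because $u\,b_a$ is positive. So the piles need at most $u+5u+5(u+2)=N$ drones, and the deal is possible. It is correct, since $x'_3-2y'_4+x'_5\geq u\varepsilon-8>0$.

In tests the fleet follows Lemma~\ref{lem:test}. After an audit, either a drone is saved and stays in the target forever, or all $N$ drones are still active and the dealing starts afresh. Drones are lost only in audits. Hence the fleet wins.

\paragraph{There is a solution.}
Let $N$ be arbitrary, and choose $v$ with $(\alpha(v)-\beta(v))^2<1/N$. Suppose that the weather is $*$, some drone is active, and none is saved. The wind continues with the letters of $v$ from right to left, until a deal is incorrect. If all these deals, including the one in weather $*$, were correct, induction would give $x'\leq u\,z(v)\leq y'$ for the last of them. As the sizes of the piles are integers and $u\leq N$, we would have
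\[
1\leq x'_3-2y'_4+x'_5\leq u\,(\alpha(v)-\beta(v))^2<1.
\]
So some deal is incorrect, and the wind tests an inequality that it violates. By Lemma~\ref{lem:test}, the weather returns to $*$ with fewer active drones and still none saved. After at most $N$ repetitions all drones are lost. Hence the arena is not coverable.
\qed

\section{Reductions to population control (Proposition~\ref{prop:weather} and Theorem~\ref{th:silent})}
\label{app:weather}

\begin{proof}[of Proposition~\ref{prop:weather}]
By Lemma~\ref{lem:arena} it suffices to treat a weather-only arena. Build an automaton with the letters $W\cup\{\mathit{check}\}$, two sinks $f$ and $\mathit{ok}$, and the states $(w,q)$ for $w\in W\cup\{\bot\}$ and $q\in Q$. The initial state is $(\bot,q_0)$, and we put $E(\bot)=\{w_0\}$. A letter $w'\in E(w)$ leads from $(w,q)$ to each $(w',q')$ with $\{q'\}\in\Mv(q,w')$. The other letters of $W$ lead to $\mathit{ok}$. The letter $\mathit{check}$ leads to $\mathit{ok}$ if $q\in F$ and to $f$ otherwise. The first player can bring $N$ tokens to $f$ exactly if the wind can force a position of the $N$-drone game with no drone in $F$. These games are finite, hence determined. So the arena is coverable if and only if the first player fails to win for some $N$.

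Conversely, given an automaton, take its letters as weather states, together with an initial weather state in which all drones stay put. Any letter may follow any weather state. Take the transitions as moves with one outcome, and let the target consist of all states but $f$. The wind wins the $N$-drone game exactly if the first player wins with $N$ tokens. Both bounds now follow from~\cite[Theorem~2.5]{bertrand19}, as EXPTIME is closed under complement.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:silent}]
By Lemma~\ref{lem:arena} it suffices to treat an arena. Define a weather-only arena with the same weather, whose states are the non-empty sets $R\subseteq Q$. The initial state is $\{q_0\}$, and the target consists of the sets $R\subseteq F$. In weather $w$, a drone may go from $R$ to $\bigcup_{q\in R}m_q$, for any choice of moves $m_q\in\Mv(q,w)$. This arena can be computed in exponential time. We show that $N$ drones win in it if and only if $N$ silent drones win in the given arena. The theorem then follows from Proposition~\ref{prop:weather}.

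Take a winning strategy in the new arena. As there are no gusts, the play depends only on the history of the weather. So drone $i$ can compute its own set $R_i$ and the moves $m_q$ chosen for it. In the given arena it plays $m_q$ when it is in state $q$. It then always stays in $R_i$, and at each time some $R_i$ is contained in $F$.

Conversely, take a silent winning strategy. For a history $h$ of the weather, let $R_i(h)$ be the set of states in which drone $i$ can be after $h$. The wind can choose the outcomes for different drones independently, so it can realize any combination of such states. Hence for each $h$ some $R_i(h)$ is contained in $F$. In the new arena we keep drone $i$ on a subset of $R_i(h)$. For each $q$ in this subset we take as $m_q$ the move that the silent drone $i$ makes in some play with weather history $h$ that brings it to $q$. This preserves the inclusion, and so the strategy wins.
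\qed
\end{proof}

\end{document}
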